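\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Bm}{\mathcal{B}_{\max}}
\newcommand{\Bs}{\mathcal{B}_{\mathrm{sum}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Id}{\mathcal{I}_d}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\begin{document}

\begin{abstract}
The main compositionality theorem of Jahanshahi, Lavaei and Zamani (arXiv:2103.05906, Theorem 5.2) asserts that, under a cyclic small-gain condition, a rescaled maximum of local control barrier functions is a control barrier function for a network of continuous-space POMDPs. We show that this is false, so no proof of it at full strength exists. Two scalar subsystems with independent bounded noises satisfy its hypotheses and become unsafe almost surely, while the claimed bound on that probability is arbitrarily small. We then give short proofs of two corrected statements. Under the original hypotheses, the maximum obeys the claimed inequality up to an explicit loss. Without rescaling, the loss is a factor equal to the number of subsystems, and this is optimal. Under a stronger, sum-type small-gain condition, with concave rescalings and separated initial and unsafe levels, the rescaled sum is a control barrier function. For linear gains, that small-gain condition is also necessary if every network with those gains is to have a function that dominates the local ones and satisfies the decrease condition. Finally, we give an elementary proof of the exit probability bound of the same paper, with the system and its estimator both started in the initial set.
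\end{abstract}

\title[Barrier Functions for Networks of POMDPs]{Compositional Construction of Barrier Functions for Networks of POMDPs: A Counterexample and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A barrier function bounds the probability that a stochastic system becomes unsafe, and does so without discretizing the state set \cite{Kus67,PJP07}. Such functions are hard to find in high dimension, so one tries to assemble them from functions found for subsystems. Deterministic small-gain theory offers two constructions. One takes a rescaled maximum and requires each cycle of gains to be a contraction \cite{DRW10,JSZ20}. The other takes a weighted sum and requires a spectral radius to be less than one \cite{DIW11}. The second construction has been carried over to stochastic simulation functions in \cite{LSMZ17} and to continuous-time stochastic barrier functions in \cite{NSZ20}.

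Jahanshahi, Lavaei and Zamani \cite{JLZ21} apply the first construction to partially-observed discrete-time stochastic systems (POMDPs). Their main result, \cite[Theorem 5.2]{JLZ21}, states that the rescaled maximum of local barrier functions is a barrier function for the network. A second result, \cite[Theorem 3.4]{JLZ21}, turns a barrier function into a probability bound. The proof of the main result moves a maximum outside an expectation. Without rescaling, that step reads $\E\max_i Z_i\leq\max_i\E Z_i$, which is the reverse of the valid inequality. The same obstruction is pointed out, for switched systems, in \cite[Remark 3]{ADGR26}.

We do not give a simpler proof of \cite[Theorem 5.2]{JLZ21} as stated, because \emph{the statement itself is false}, and so is the safety guarantee drawn from it (Theorem~\ref{thm:counter}). One must weaken the conclusion or change the hypotheses, and we do each in turn. Theorem~\ref{thm:max} keeps the hypotheses and the maximum, and bounds the loss. Theorem~\ref{thm:sum} replaces maxima by sums in the small-gain condition, the level condition and the construction. For concave rescalings it yields a barrier function by one chain of three inequalities. Theorem~\ref{thm:exact} shows that, for linear gains and for functions dominating the local ones, no weaker condition on the gains guarantees the decrease condition. The probability bound \cite[Theorem 3.4]{JLZ21} is correct when the estimator also starts in the initial set, as its proof there presupposes. We prove both of its cases directly in Theorem~\ref{thm:exit}.

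The idea of summing is not ours: Theorem~\ref{thm:sum} adapts \cite{DIW11} and \cite[Theorem 4.2]{NSZ20}. The probability bound goes back to Kushner \cite{Kus67}, and our proof is a variant of the dynamic programming induction in \cite{CLY25}, shortened by a truncation. We know of no earlier source for the counterexample or for the necessity part of Theorem~\ref{thm:exact}. The proofs rely on no result from the works above. All theorem numbers cited refer to the arXiv versions.

\section{Preliminaries and Problem Definition}
\subsection{Preliminaries}
Sets, maps and policies are Borel measurable. The vector of all noises acting at time $k$ is independent and identically distributed in $k$. Its components may depend on one another unless we say otherwise.

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm, $[a;b]$ for stacked vectors, $\Id$ for the identity, $e_j$ for the $j$-th unit vector and $r(G)$ for the spectral radius of a matrix $G$. We put $t_+=\max\{t,0\}$ and $0^0=1$. The class $\Kinf$ consists of the increasing bijections of $\Rp$, and $g<\Id$ means $g(s)<s$ for all $s>0$. A superscript $+$ marks the value of a quantity after one step, and $\E\B^+$ is the mean of that value given the current state and inputs.

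\subsection{Continuous-Space POMDPs}
Following \cite{JLZ21}, a POMDP $\Sigma$ and its estimator $\widehat\Sigma$ evolve as
\[
\Sigma:\begin{cases}x^+=f(x,\upsilon,w,\varsigma_1),\\ y_1=h_1(x),\quad y_2=h_2(x,\varsigma_2),\end{cases}
\qquad
\widehat\Sigma:\begin{cases}\hat x^+=\hat f(\hat x,\upsilon,\hat w,y_2),\\ \hat y_1=h_1(\hat x).\end{cases}
\]
Here $x,\hat x\in X$ are the state and its estimate, $\upsilon\in U$ is the control, $y_2$ is the measurement, and $\varsigma_1,\varsigma_2$ are noises. The internal inputs $w,\hat w\in W$ and outputs $y_1,\hat y_1$ connect subsystems, and a complete network has none. Given an initial set $X_a$ and an unsafe set $X_b$, the problem is to bound the probability that $x$ visits $X_b$ by time $T$ under a policy that sees only estimates.

\section{(Local) Control Barrier Functions}
We recall Definitions 3.1 and 3.2 of \cite{JLZ21}, writing the choice of control as a policy.

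\begin{definition}\label{def:lcbf}
A map $\B:X\times X\to\Rp$ is a local control barrier function (LCBF) if
\[
\B(x,\hat x)\geq\alpha\big(\|[h_1(x);h_1(\hat x)]\|^2\big),\qquad
\B\leq\bar\gamma\ \text{ on }X_a\times X_a,\qquad
\B\geq\bar\lambda\ \text{ on }X_b\times X,
\]
and some policy $\upsilon=\eta(\hat x,\hat w)$ achieves, for all $x,\hat x,w,\hat w$,
\begin{equation}\label{eq:local}
\E\B^+\leq\max\big\{\bar\kappa\B,\ \rho(\|[w;\hat w]\|^2),\ \bar\psi\big\}.
\end{equation}
The parameters are $\alpha\in\Kinf$, $\rho\in\Kinf\cup\{0\}$, $\bar\kappa\in(0,1)$, $\bar\gamma,\bar\psi\geq0$ and $\bar\lambda>0$.
\end{definition}

\begin{definition}\label{def:cbf}
For a POMDP without internal inputs, a map $\B:X\times X\to\Rp$ is a control barrier function (CBF) if $\B\leq\gamma$ on $X_a\times X_a$, $\B\geq\lambda$ on $X_b\times X$, and some policy $\upsilon=\eta(\hat x)$ achieves, for all $x,\hat x$, the decrease condition
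\begin{equation}\label{eq:decrease}
\E\B^+\leq\max\{\kappa\B,\psi\}.
\end{equation}
The parameters are $0\leq\gamma<\lambda$, $\kappa\in(0,1)$ and $\psi\geq0$.
\end{definition}

The following statement contains \cite[Theorem 3.4]{JLZ21}, whose bound is $\delta$.

\begin{theorem}\label{thm:exit}
Let $\B$ be a CBF, and let $x(0),\hat x(0)\in X_a$. Under the associated policy, for every integer $T\geq0$,
\begin{equation}\label{eq:exit}
\Pp\big[x(k)\in X_b\text{ for some }k\leq T\big]\leq 1-\Big(1-\frac\gamma\lambda\Big)\Big(1-\frac\psi\lambda\Big)_+^{T}.
\end{equation}
The right-hand side is at most
\begin{equation}\label{eq:delta}
\delta:=\begin{cases}
1-(1-\frac\gamma\lambda)(1-\frac\psi\lambda)^T,&\lambda\geq\psi/\kappa,\\[3pt]
\frac\gamma\lambda(1-\kappa)^T+\frac{\psi}{\kappa\lambda}\big(1-(1-\kappa)^T\big),&\lambda<\psi/\kappa.
\end{cases}
\end{equation}
Inequality \eqref{eq:exit} also holds if \eqref{eq:decrease} is replaced by
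\begin{equation}\label{eq:chord}
\E\B^+\leq\psi+(1-\psi/\lambda)\B\quad\text{wherever }\B<\lambda.
\end{equation}
\end{theorem}

All theorems are proved in the Appendix.

\section{Interconnected POMDP}
Take $N$ subsystems $\Sigma_i$ with estimators $\widehat\Sigma_i$. Split each internal input into blocks $w_{ij}$ and each internal output map into blocks $h_{1_{ij}}$, for $j\neq i$. The network is defined by
\[
w_{ij}=h_{1_{ji}}(x_j),\qquad \hat w_{ij}=h_{1_{ji}}(\hat x_j).
\]
As in \cite{JLZ21}, its initial and unsafe sets are $X_a=\prod_iX_{a_i}$ and $X_b=\prod_iX_{b_i}$.

We fix a set $\mathcal L$ of links $(i,j)$, $i\neq j$, such that $h_{1_{ji}}\equiv0$ whenever $(i,j)\notin\mathcal L$. One may always take all pairs, which is the convention of \cite{JLZ21}.

\section{Compositional Construction of CBF}
Suppose that each subsystem has an LCBF $\B_i$, with parameters indexed by $i$, and runs its own policy. Define the gains
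\[
\bar\kappa_{ii}(s)=\bar\kappa_is,\qquad
\bar\kappa_{ij}=\rho_i\circ\alpha_j^{-1}\ \text{ for }(i,j)\in\mathcal L,\qquad
\bar\kappa_{ij}=0\ \text{ otherwise.}
\]
The block $[w_{ij};\hat w_{ij}]$ vanishes if $(i,j)\notin\mathcal L$, and its squared norm is always at most $\alpha_j^{-1}(\B_j)$. Hence \eqref{eq:local} gives, in the network,
\begin{equation}\label{eq:key}
\E\B_i^+\leq\max\big\{\max_j\bar\kappa_{ij}(\B_j),\ \bar\psi_i\big\}.
\end{equation}
For rescalings $\sigma_1,\dots,\sigma_N\in\Kinf$, put
\begin{gather*}
\Bm=\max_i\sigma_i^{-1}(\B_i),\qquad \varphi=\max_i\sigma_i^{-1},\\
\kappa_*=\max_{i,j}\sigma_i^{-1}\circ\bar\kappa_{ij}\circ\sigma_j,\qquad
\psi_*=\max_i\sigma_i^{-1}(\bar\psi_i).
\end{gather*}
The hypotheses of \cite[Theorem 5.2]{JLZ21} are the following.

\begin{assumption}\label{as:max}
Every cycle satisfies $\bar\kappa_{i_1i_2}\circ\cdots\circ\bar\kappa_{i_li_1}<\Id$. The rescalings satisfy $\kappa_*<\Id$, the function $\varphi$ is concave, and $\max_i\sigma_i^{-1}(\bar\gamma_i)<\max_i\sigma_i^{-1}(\bar\lambda_i)$.
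\end{assumption}

That theorem concludes that $\Bm$ is a CBF. Its proof takes the last two maxima as $\gamma$ and $\lambda$, and claims
\begin{equation}\label{eq:claimed}
\E\Bm^+\leq m,\qquad\text{where }m:=\max\{\kappa_*(\Bm),\psi_*\}.
\end{equation}

To refute it, let $N=2$, $X_i=W_i=\Rp$, $U_i=\{0\}$ and $h_{1_i}(x_i)=x_i$, so that $w_1=x_2$ and $w_2=x_1$. Let $\xi_1,\xi_2$ be independent, each equal to $\frac13$ or $\frac32$ with probability $\frac12$. Fix $\theta\in\{0,1\}$ and $\gamma\in(0,1)$, and set
\begin{equation}\label{eq:example}
\begin{gathered}
x_i^+=\xi_i\max\{x_i,w_i\},\qquad y_{2_i}=\theta\xi_i,\qquad
\hat x_i^+=y_{2_i}\max\{\hat x_i,\hat w_i\},\\
X_{a_i}=[0,\gamma],\qquad X_{b_i}=[1,\infty),\qquad \B_i=\max\{x_i,\hat x_i\}.
\end{gathered}
\end{equation}
Either value of $\theta$ works. For $\theta=0$ there is no measurement noise, and for $\theta=1$ a correctly initialized estimator is exact.

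\begin{theorem}\label{thm:counter}
In the network \eqref{eq:example}, the $\B_i$ are LCBFs with $\bar\gamma_i=\gamma$, $\bar\lambda_i=1$ and $\bar\psi_i=0$, and Assumption~\ref{as:max} holds with $\sigma_i=\Id$. However:
\begin{enumerate}[(i)]
\item $\Bm$ is not a CBF for any choice of constants. Neither is any other function that tends to infinity with $\|x\|$ uniformly in $\hat x$.
\item From $x(0)=\hat x(0)=[\gamma;\gamma]$, the probability of visiting $X_b$ by time $T$ tends to $1$ as $T\to\infty$. The constants claimed in \cite{JLZ21} would bound it by $\delta=\gamma$ for every $T$.
\end{enumerate}
The hypotheses and (ii) also hold for a variant with compact state sets.
\end{theorem}

\begin{remark}
The example refutes two related statements, both through the identity $\E\|x^+\|=\frac{29}{24}\|x\|$ shown in the proof. Without estimators and with $\B_i=x_i$, it contradicts \cite[Theorem 4.4]{ALZ21}. For $\theta=1$, the functions $\phi_i=|x_i-\hat x_i|$ satisfy $\E\phi_i^+\leq\frac{11}{12}\max\{\phi_i,|w_i-\hat w_i|\}$. Their maximum equals $\|x\|$ on the invariant set $\hat x=0$, which contradicts \cite[Proposition 5.4]{JLZ21}.
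\end{remark}

Our first correction says what the original hypotheses do give.

\begin{theorem}\label{thm:max}
Let $\sigma_i\in\Kinf$, and let $m$ be as in \eqref{eq:claimed}.
\begin{enumerate}[(i)]
\item If $\varphi$ is concave, in particular under Assumption~\ref{as:max}, then
\[
\E\Bm^+\leq\varphi\Big(\sum_i\sigma_i(m)\Big).
\]
\item For $\sigma_i=\Id$ this bound is $Nm$. No smaller factor than $N$ is valid, even under Assumption~\ref{as:max} and for subsystems with independent bounded noises.
\item If each $\B_i^+$ is almost surely at most the right-hand side of \eqref{eq:local}, then $\Bm^+\leq m$ almost surely. Thus \eqref{eq:claimed} holds in this case, without any concavity.
\end{enumerate}
\end{theorem}

Our second correction recovers a CBF, from the same LCBFs and policies, under a stronger small-gain condition.

\begin{assumption}\label{as:sum}
There are $\sigma_i\in\Kinf$, each with concave inverse, and $\kappa_0\in(0,1)$ such that
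\[
\sum_i\sigma_i^{-1}\circ\bar\kappa_{ij}\circ\sigma_j(s)\leq\kappa_0s\qquad\text{for all $j$ and all $s\geq0$.}
\]
\end{assumption}

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{as:sum} hold, and put
\[
\Bs=\sum_i\sigma_i^{-1}(\B_i),\quad
\gamma=\sum_i\sigma_i^{-1}(\bar\gamma_i),\quad
\lambda=\sum_i\sigma_i^{-1}(\bar\lambda_i),\quad
\psi_0=\sum_i\sigma_i^{-1}(\bar\psi_i).
\]
Then $\Bs$ satisfies \eqref{eq:decrease} with any $\kappa\in(\kappa_0,1)$ and $\psi=\kappa\psi_0/(\kappa-\kappa_0)$. If $\gamma<\lambda$, it is a CBF for the network. If moreover $\psi_0\leq(1-\kappa_0)\lambda$, then \eqref{eq:exit} holds for $x(0),\hat x(0)\in X_a$ with $\psi_0$ in place of $\psi$.
\end{theorem}

\section{Computation of the Rescalings for Linear Gains}
For linear gains, one matrix inversion produces the rescalings whenever the gains alone can guarantee a decrease condition in the sense of (c) below. Some lower bound on the function in (c) is needed, since every bounded function satisfies \eqref{eq:decrease} for a large $\psi$.

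\begin{theorem}\label{thm:exact}
Fix $\mathcal L$ and parameters $\alpha_i,\rho_i,\bar\kappa_i$ whose gains are linear, $\bar\kappa_{ij}(s)=g_{ij}s$. With $G=(g_{ij})$, the following are equivalent:
\begin{enumerate}[(a)]
\item $r(G)<1$;
\item Assumption~\ref{as:sum} holds with linear $\sigma_i$;
\item every network with links $\mathcal L$ and LCBFs with these parameters admits a function $V\geq\max_i\B_i$ that satisfies \eqref{eq:decrease} for some policy, some $\kappa\in(0,1)$ and some $\psi\geq0$.
\end{enumerate}
If $r(G)>1$, then (c) fails already for subsystems with independent bounded noises.
\end{theorem}

The theorem concerns the decrease condition only, and $\gamma<\lambda$ has to be checked separately. In \eqref{eq:example} all four gains have slope $\frac{11}{12}$. Every cycle is therefore a contraction, but $r(G)=\frac{11}{6}$.

\section{Case Study}
The first design for the vehicle platoon in \cite[Section 7]{JLZ21} reports LCBFs with
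\[
\alpha_i(s)=10^{-5}s,\quad \rho_i(s)=2\cdot10^{-8}s,\quad \bar\kappa_i=0.95,\quad
\bar\gamma_i=0.12,\quad\bar\lambda_i=1,\quad\bar\psi_i=0.001.
\]
We take these values as given and have not recomputed them. Each vehicle feeds only its follower, with gain $0.002$, so Assumption~\ref{as:sum} holds with $\sigma_i=\Id$ and $\kappa_0=0.952$. Theorem~\ref{thm:sum} applies with $\gamma=0.12N$, $\lambda=N$ and $\psi_0=0.001N$. For every $N$, the platoon thus avoids $X_b$ up to time $10$ with probability at least
\[
0.88\cdot0.999^{10}>0.8712.
\]
This is the figure reported for that design. As in \cite[Theorem 5.2]{JLZ21}, the set $X_b$ is the product set, in which all vehicles are unsafe at once.

\section{Conclusions}
The cyclic small-gain condition does not suffice to compose barrier inequalities that hold only in expectation. The maximum satisfies the claimed inequality when the local inequalities hold almost surely, and can otherwise lose a factor $N$. With concave rescalings and separated levels, the sum is a CBF under a sum-type condition. For linear gains that condition is exact in the sense of Theorem~\ref{thm:exact}. We make no claim of necessity for nonlinear gains.

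\section{Appendix}

We write $V(k)$ for the value of a function $V$ at $(x(k),\hat x(k))$. If $V\geq0$ satisfies \eqref{eq:decrease}, then $\E V(k+1)\leq\kappa\E V(k)+\psi$. Hence, from any fixed initial state,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\E V(k)\leq\frac{\psi}{1-\kappa}.
\end{equation}

\begin{proof}\textbf{(Theorem \ref{thm:exit})}
Put $p=\psi/\lambda$, $q=(1-p)_+$ and $u=(1-\B/\lambda)_+$. We claim that $\E u^+\geq qu$. This is trivial unless $\B<\lambda$ and $\psi<\lambda$. In that case $\psi+q\B=\B+\psi u$ is at least $\max\{\B,\psi\}$, so \eqref{eq:decrease} implies \eqref{eq:chord}. In turn, \eqref{eq:chord} gives
\[
\E u^+\geq1-(\psi+q\B)/\lambda=qu.
\]
Let $S_k$ be the event that $x(0),\dots,x(k)\notin X_b$. Since $u=0$ on $X_b\times X$,
\[
\E\big[u(k+1)\mathbf 1_{S_{k+1}}\big]=\E\big[u(k+1)\mathbf 1_{S_k}\big]\geq q\,\E\big[u(k)\mathbf 1_{S_k}\big].
\]
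As $u\leq1$, we get $\Pp[S_T]\geq q^Tu(0)\geq q^T(1-\gamma/\lambda)$, which is \eqref{eq:exit}.

If $p\leq\kappa$, the bound \eqref{eq:exit} equals $\delta$. Let $p>\kappa$. The bound \eqref{eq:exit} is the $T$-th iterate of $t\mapsto qt+1-q$ at $\gamma/\lambda$, and $\delta$ is the $T$-th iterate of $t\mapsto(1-\kappa)t+p$ at the same point. Since $0\leq q\leq1-\kappa$ and $0\leq1-q\leq p$, the first is at most the second.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:counter})}
We have $\B_i^+\leq\xi_i\max\{\B_i,\|[w_i;\hat w_i]\|\}$ and $\E\xi_i=\frac{11}{12}$. So Definition~\ref{def:lcbf} holds with the stated constants and
\[
\alpha_i(s)=\sqrt s,\qquad\rho_i(s)=\tfrac{11}{12}\sqrt s,\qquad\bar\kappa_i=\tfrac{11}{12}.
\]
Every gain equals $\frac{11}{12}\Id$ and $\gamma<1$, so Assumption~\ref{as:max} holds with $\sigma_i=\Id$.

In the network $x_i^+=\xi_i\|x\|$. Thus $\|x^+\|=\zeta\|x\|$, where $\zeta=\max\{\xi_1,\xi_2\}$ equals $\frac13$ with probability $\frac14$ and $\frac32$ with probability $\frac34$. Therefore
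\[
\E\zeta=\tfrac{29}{24}>1,\qquad \E\log\zeta=\tfrac14\log\tfrac98>0.
\]
By the strong law of large numbers, $\|x(k)\|\to\infty$ almost surely whenever $x(0)\neq0$.

(i) At $\hat x=0$ we have $\E\Bm^+=\frac{29}{24}\Bm$, which violates \eqref{eq:decrease} once $\|x\|>\psi$. If $V\geq0$ tends to infinity with $\|x\|$ uniformly in $\hat x$, then $\E V(k)\to\infty$ by Fatou's lemma, which violates \eqref{eq:limsup}.

(ii) Almost surely $\|x(k)\|\geq3$ for some $k$, and then both coordinates of $x(k+1)$ are at least $1$. On the other hand, $\lambda=1$ and $\psi=\psi_*=0$ in \eqref{eq:delta} give $\delta=\gamma$.

For the compact variant, take $X_i=W_i=[0,3]$ and $X_{b_i}=[1,3]$, and cap $x_i^+$ and $\hat x_i^+$ at $3$. This can only lower $\B_i^+$, so the hypotheses persist. The trajectory is unchanged before the first time at which the original one has $\|x\|\geq3$. At that time the capped one has $\|x\|=3$, and it lies in $X_b$ one step later.
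\end{proof}

Two of the remaining proofs use the following \emph{model network} for given $\mathcal L,\alpha_i,\rho_i,\bar\kappa_i$. Let $X_i=\Rp$ and $U_i=\{0\}$. Let $h_{1_{ji}}(x_j)=(\alpha_j^{-1}(x_j))^{1/2}$ for $(i,j)\in\mathcal L$, and let the other output blocks be zero. For noises $\xi_i\geq0$ of mean one, set
\[
x_i^+=\xi_i\max\{\bar\kappa_ix_i,\rho_i(\|w_i\|^2)\},\qquad
\hat x_i^+=y_{2_i}\max\{\bar\kappa_i\hat x_i,\rho_i(\|\hat w_i\|^2)\},
\]
with $y_{2_i}$, $X_{a_i}$, $X_{b_i}$ and $\B_i$ as in \eqref{eq:example}. Then $\B_i^+\leq\xi_i\max\{\bar\kappa_i\B_i,\rho_i(\|[w_i;\hat w_i]\|^2)\}$, so $\B_i$ is an LCBF with the given parameters and $\bar\psi_i=0$. On the invariant set $\hat x=0$,
\begin{equation}\label{eq:model}
\B_i=x_i,\qquad x_i^+=\xi_i\max_j\bar\kappa_{ij}(x_j).
\end{equation}
For $0<\varepsilon<1$, we call the noise \emph{$\varepsilon$-rare} if the $\xi_i$ are independent, each equal to $1/\varepsilon$ with probability $\varepsilon$ and to $0$ otherwise.

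\begin{proof}\textbf{(Theorem \ref{thm:max})}
Since $\B_j\leq\sigma_j(\Bm)$, the right-hand side of \eqref{eq:key} is at most $\sigma_i(m)$.

(i) We have $\Bm^+\leq\varphi(\sum_i\B_i^+)$. Jensen's inequality and $\E\B_i^+\leq\sigma_i(m)$ give the bound.

(ii) Take the model network with all links, $\alpha_i(s)=\sqrt s$, $\rho_i(s)=\frac12\sqrt s$, $\bar\kappa_i=\frac12$ and $\varepsilon$-rare noise. It satisfies Assumption~\ref{as:max} with $\sigma_i=\Id$. At $\hat x=0$ and $x\neq0$ we have $m=\frac12\|x\|$ and $\Bm^+=m\max_i\xi_i$. Hence $\E\Bm^+/m=(1-(1-\varepsilon)^N)/\varepsilon$, which tends to $N$ as $\varepsilon\to0$.

(iii) Here \eqref{eq:key} holds almost surely without the expectation, so $\sigma_i^{-1}(\B_i^+)\leq m$ for every $i$.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:sum})}
Apply Jensen's inequality to each term, then \eqref{eq:key} with the maximum bounded by a sum, and then Assumption~\ref{as:sum} at $s=\sigma_j^{-1}(\B_j)$:
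\[
\E\Bs^+\leq\sum_i\sigma_i^{-1}(\E\B_i^+)
\leq\sum_j\sum_i\sigma_i^{-1}\big(\bar\kappa_{ij}(\B_j)\big)+\psi_0
\leq\kappa_0\Bs+\psi_0.
\]
The last expression is the average of $\kappa\Bs$ and $\psi$ with weights $\kappa_0/\kappa$ and $1-\kappa_0/\kappa$, so \eqref{eq:decrease} holds. Adding the rescaled local bounds gives $\Bs\leq\gamma$ on $X_a\times X_a$ and $\Bs\geq\lambda$ on $X_b\times X$. Finally, if $\kappa_0\leq1-\psi_0/\lambda$, the display implies \eqref{eq:chord} with $\psi_0$ in place of $\psi$, and Theorem~\ref{thm:exit} applies.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:exact})}
(a)$\Rightarrow$(b). Choose $\kappa_0\in(r(G),1)$ and define the row vector
\[
\mu=(1,\dots,1)(I-G/\kappa_0)^{-1}=(1,\dots,1)\sum_{k\geq0}(G/\kappa_0)^k.
\]
Then $\mu_i\geq1$ and $\mu G\leq\kappa_0\mu$ entrywise. This is Assumption~\ref{as:sum} for $\sigma_i^{-1}(s)=\mu_is$.

(b)$\Rightarrow$(c). If $\sigma_i^{-1}(s)=\mu_is$, take $V=\Bs/\min_i\mu_i$ and use Theorem~\ref{thm:sum}.

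(c)$\Rightarrow$(a), and the last assertion. Consider the model network with one of two noises. The first is $\xi=Ne_J$, with $J$ uniform on $\{1,\dots,N\}$. The second is the $\varepsilon$-rare noise. Let $D$ be the event that $\xi$ has exactly one nonzero entry. The number $c=\E[\xi_i\mathbf 1_D]$ does not depend on $i$. It equals $1$ for the first noise and $(1-\varepsilon)^{N-1}$ for the second.

Start from $x(0)=se_j$ with $s>0$, and $\hat x(0)=0$. Let $A_k$ be the event that $D$ occurs at each of the first $k$ steps. On $A_k$ the vector $x(k)$ has at most one nonzero entry. The maximum in \eqref{eq:model} is then a sum, so $x_i(k+1)=\xi_i(k)\,(Gx(k))_i$. Since $\xi(k)$ is independent of the past, induction gives
\[
\E\big[x(k)\mathbf 1_{A_k}\big]=s\,(cG)^ke_j.
\]
Suppose this network admits a function $V$ as in (c). Since $V\geq x_i$, inequality \eqref{eq:limsup} gives
\[
s\limsup_{k\to\infty}\big((cG)^k\big)_{ij}\leq\frac{\psi}{1-\kappa}\qquad\text{for all $i,j$ and all $s>0$.}
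\]
Hence $(cG)^k\to0$, that is, $c\,r(G)<1$. With the first noise this is (a). If $r(G)>1$, the second noise gives a contradiction once $\varepsilon$ is so small that $(1-\varepsilon)^{N-1}r(G)\geq1$.
\end{proof}

\end{document}
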